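# A doubly exponential smoothness threshold for discretizing semi-infinite problems with one-dimensional convex lower levels

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a strict local minimizer of order two that satisfies the Mangasarian–Fromovitz condition. The transformation-based discretization method is known to approach it with an error of the order of the square root of the constraint violation, provided that the iterates are local minimizers on balls of a fixed radius. We determine how much smoothness replaces this radius condition when the index set is an interval and the lower level problems are convex. Suppose that at most $d\ge2$ active constraints have a degenerate lower level, and put $r=2^{2^{d-1}}$. For $C^r$ data, the estimate holds for all nearby KKT points of all discretized problems. For $C^{r-1,1}$ data, there is a problem on which suitably chosen local minimizers converge but violate any prescribed rate along a subsequence. The positive result extends to higher-dimensional convex lower levels with a degeneracy of corank one.

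**Keywords** Semi-infinite optimization · Discretization · Rate of convergence · Quadratic growth · Fermat numbers

**Mathematics Subject Classification** 90C34 · 90C31 · 65K05

## 1 Introduction

This paper concerns error estimates for the general semi-infinite problem

$$\text{GSIP}:\quad \min_{x\in X\subseteq\mathbb R^m} f(x)\quad\text{s.t.}\quad g_i(x,y)\le0\ \text{ for all } y\in Y(x),\ i\in I,$$

where $I$ is finite and the sets $Y(x)$ are nonempty and compact. The *lower level problem* $Q_i(x)$ asks for the maximum $\varphi_i(x)$ of $g_i(x,\cdot)$ on $Y(x)$. The *violation* of a point is

$$\alpha(x):=\max\Big\{0,\ \max_{i\in I}\varphi_i(x)\Big\}.$$

Schwientek et al. (2021) transform $Y(x)$ to a fixed set and apply the adaptive discretization of Blankenship and Falk (1976). Building on Still (2001), they prove under a Mangasarian–Fromovitz condition that iterates converging to a strict local minimizer $x^*$ of order two satisfy

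$$|f(x^k)-f(x^*)|\le c\,\alpha(x^k),\qquad \|x^k-x^*\|\le c\,\alpha(x^k)^{1/2}.\tag{1}$$

They add a *radius condition* to Still's hypotheses: every $x^k$ must minimize its discretized problem on a ball whose radius does not depend on $k$. A local solver does not certify this. Their example showing the need for the condition has a nonsmooth objective, which leaves open whether smooth data make it superfluous.

We answer this question for interval index sets and convex lower level problems. The answer depends on the number of *degenerate* constraints, defined in Sect. 2. Finite constraints and constraints satisfying the Reduction Ansatz do not count as degenerate. For $d\ge2$ let

$$r_d:=2^{2^{d-1}},\qquad\text{so that}\quad r_2=4,\quad r_3=16,\quad r_4=256,\quad r_5=65536.$$

With the growth and Mangasarian–Fromovitz conditions retained, we prove the following.

- If at most $d$ constraints are degenerate and the data are $C^{r_d}$, then (1) holds for every nearby KKT point of every discretized problem (Theorem 1).
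- There is a problem with $d$ degenerate constraints and $C^{r_d-1,1}$ data for which no error estimate in terms of the violation holds, even for local minimizers generated by the method (Theorem 2).

Here $C^{r-1,1}$ means that the derivatives of order $r-1$ are Lipschitz. In this class of problems, $C^\infty$ data therefore always suffice, but no finite order suffices for all $d$.

The threshold has an arithmetic origin. A lower level maximum of order $\nu$ turns a displacement $u$ into a gain of size $u^{\nu/(\nu-1)}$. Several constraints can compose these powers. An oscillation hidden in a high derivative affects (1) when the product of the exponents reaches two. The threshold is thus governed by how closely such products can approach two from below.

For finitely many $C^2$ constraints, Anitescu (2000) showed that quadratic growth and the Mangasarian–Fromovitz condition make $x^*$ an isolated stationary point. Quadratic growth implies a subgradient error bound for continuous semi-algebraic functions (Drusvyatskiy and Ioffe 2015) and for continuous, prox-regular, twice epi-differentiable functions (Chieu et al. 2021). We assume neither structure. Seidel and Küfer (2022) treat stationary iterates of a modified method under the Reduction Ansatz, which corresponds to $d=0$. The limited smoothness of optimal value functions of smooth convex problems was studied by Kiselman (1986). Chains of power inequalities are a familiar source of poor error bounds (see Sturm 2000). Further borrowed tools are credited where they are used.

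Section 2 fixes the method and the assumptions. Section 3 proves the estimate, and Sect. 4 constructs the counterexample. Section 5 lists what remains open.

## 2 The discretization method and its assumptions

**Transformation:** We work near a feasible point $x^*$ in the interior of $X$. Finite inequality constraints can be included as functions $g_i$ that do not depend on $y$.

**Assumption 1** The functions $f$ and $g_i$ are $C^2$. There are a compact set $Z$ and a continuous map $t$ with $t(x,Z)=Y(x)$. For $x$ near $x^*$, the derivative $D_1t(x,z)$ exists, is continuous, and is Lipschitz in $x$ uniformly in $z$.

We write $\tilde g_i(x,z):=g_i(x,t(x,z))$. For an interval with $C^2$ endpoints, one can take $Z=[0,1]$ and let $t$ be the convex combination of the endpoints.

**Discretization:** For a finite set $\dot Z\subseteq Z$, the discretized problem is

$$\text{SIP}(\dot Z):\quad\min_{x\in X} f(x)\quad\text{s.t.}\quad \tilde g_i(x,z)\le0\ \text{ for all } z\in\dot Z,\ i\in I.$$

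With tolerance zero, the method of Schwientek et al. (2021) repeats the following steps.

1. Choose a local minimizer $x^k$ of $\text{SIP}(\dot Z)$. Stop if $\alpha(x^k)=0$.
2. For each $i$ with $\varphi_i(x^k)>0$, solve $Q_i(x^k)$ globally and add a preimage of the solution under $t(x^k,\cdot)$ to $\dot Z$.

**Assumption 2**

(i) There is $c_0>0$ with $f(x)\ge f(x^*)+c_0\|x-x^*\|^2$ for all feasible $x$ near $x^*$.

(ii) There is $\xi\in\mathbb R^m$ with $D_1\tilde g_i(x^*,z)\xi\le-1$ whenever $\tilde g_i(x^*,z)=0$.

**Lower level:** We call constraint $i$ *degenerate* if $\varphi_i(x^*)=0$ and $\varphi_i$ is not, near $x^*$, a maximum of finitely many $C^2$ functions. The Reduction Ansatz provides such a finite maximum, so it excludes degeneracy.

A *scalar concave representation of class $C^r$* of constraint $i$ is a formula

$$\varphi_i(x)=\max_{y\in[0,1]}\gamma_i(x,y)\qquad\text{for $x$ near $x^*$},$$

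where $\gamma_i$ is $C^r$ and concave in $y\in[0,1]$. The maximizer need not be unique.

**Lemma 1** *Let Assumption 1 hold and $r\ge2$. Such a representation exists in each of the following cases.*

*(i) $Y(x)$ is an interval with distinct $C^r$ endpoints, and $g_i$ is $C^r$ and concave in $y\in Y(x)$.*

*(ii) $Y(x)=\{y\in\mathbb R^n\mid u_j(x,y)\le0,\ j\in J\}$ with $J$ finite, and $-g_i$ and all $u_j$ are $C^r$ and convex in $y$. Moreover, $Q_i(x^*)$ has a unique solution $y^*$, at which the active gradients are linearly independent, strict complementarity holds, and the Hessian of the Lagrangian restricted to the tangent space has a one-dimensional kernel.*

*Proof* For (i), compose $g_i$ with the convex combination of the endpoints.

For (ii), let $h$ span the kernel and add the constraint $h^\top(y-y^*)=v$ to $Q_i(x)$. At $(x,v)=(x^*,0)$ the new problem satisfies linear independence, strict complementarity and the second-order sufficient condition. By the implicit function theorem it has a KKT point that is $C^{r-1}$ in $(x,v)$. By convexity this point is a global solution, and the optimal value $\gamma(x,v)$ is concave in $v$. The gradient of $\gamma$ is the partial gradient of the Lagrangian with respect to $(x,v)$, so $\gamma$ is $C^r$.

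The solutions of $Q_i(x)$ tend to $y^*$ as $x\to x^*$. Hence $\varphi_i(x)=\max_{|v|\le\varepsilon}\gamma(x,v)$ for small fixed $\varepsilon$ and $x$ near $x^*$. It remains to rescale the interval. □

## 3 Convergence results

Throughout this section Assumptions 1 and 2 hold, and we normalize $x^*=0$ and $f(0)=0$. We first pass to a penalty function. The correction along $\xi$ is the one used by Still (2001) and Schwientek et al. (2021).

**Lemma 2** *There are $K,c,C>0$ and a ball $U$ around $0$ such that $\Psi:=f+K\alpha$ has the following properties.*

*(i) $\Psi(x)\ge c\|x\|^2$ for $x\in U$.*

*(ii) If $x\in U$ is a KKT point of some $\text{SIP}(\dot Z)$, then*

$$\Psi(x')\ge f(x)-C\|x'-x\|^2\qquad\text{for all }x'\in U.$$

*Every local minimizer of a discretized problem in $U$ is such a KKT point.*

*Proof* By compactness there is $\varepsilon>0$ such that

$$D_1\tilde g_i(x,z)\xi\le-\tfrac12\quad\text{whenever }\|x\|\le\varepsilon\text{ and }\tilde g_i(x,z)\ge-\varepsilon.\tag{2}$$

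So the discretized problems satisfy the Mangasarian–Fromovitz condition near $0$, which proves the last assertion.

(i) For small $x$, the point $\bar x=x+2\alpha(x)\xi$ is feasible. Indeed, if $\tilde g_i(\bar x,z)>0$, then (2) applies on the short segment from $x$ to $\bar x$ and gives $\tilde g_i(\bar x,z)\le\alpha(x)-\alpha(x)=0$. Thus $c_0\|\bar x\|^2\le f(\bar x)\le f(x)+O(\alpha(x))$. Since $\|x\|^2\le2\|\bar x\|^2+O(\alpha(x))$, the claim holds for all large $K$.

(ii) Let $Df(x)+\sum_l\lambda_lD_1\tilde g_{i_l}(x,z_l)=0$ with $\lambda_l\ge0$ and $\tilde g_{i_l}(x,z_l)=0$. Multiplying by $\xi$ gives $\sum_l\lambda_l\le2|Df(x)\xi|$, which is at most $K$ if $K$ is large. The function $f+\sum_l\lambda_l\tilde g_{i_l}(\cdot,z_l)$ is therefore a minorant of $\Psi$. At $x$ it has value $f(x)$ and gradient zero, and its gradient has a uniformly bounded Lipschitz constant. □

Next we examine one degenerate constraint with a representation $\gamma$ of class $C^r$, $r\ge4$. Let $[y^-,y^+]$ be the set of maximizers of $\gamma(0,\cdot)$. The constraint has a *right branch* if $y^+<1$ and a *left branch* if $y^->0$. For a branch, let $v\ge0$ range over the values with $y^\pm\pm v\in[0,1]$, and define

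$$a(v):=-\gamma(0,y^\pm\pm v),\qquad b(x):=\pm D_1D_2\gamma(0,y^\pm)x,$$

$$G(x):=\max_v\ \big[\gamma(x,y^\pm\pm v)-\gamma(x,y^\pm)\big]\ \ge0 .$$

The function $a$ is convex, vanishes at $0$, and is positive elsewhere. Either $a(v)/v^\nu$ has a positive limit as $v\downarrow0$ for an integer $1\le\nu\le r$, called the *order*, or $a(v)=o(v^r)$. In the second case the branch is *flat*. The *weight* of the branch is

$$e:=\frac{\nu}{\nu-1}\quad\text{if it has order }\nu\ge2,\qquad e:=1\quad\text{otherwise}.$$

**Lemma 3** *Let $0<\delta_k\to0$ and $x^k,\tilde x^k=O(\delta_k)$.*

*(i) The map $D_1\gamma(0,\cdot)$ is affine on $[y^-,y^+]$. In particular, if both branches exist, their forms $b$ are negatives of each other.*

*(ii) If $b(\tilde x^k)=(\theta+o(1))\,b(x^k)$ with $0<\theta<1$, then*

$$G(\tilde x^k)\le(\theta^e+o(1))\,G(x^k)+o(\delta_k^2).$$

*(iii) Suppose that $\liminf G(x^k)/\delta_k^2>0$. Then the branch does not have order one, $b(x^k)>0$ for large $k$, and $G(x^k)=o(b(x^k))$. Moreover,*

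$$\liminf\frac{G(x^k)}{b(x^k)^e}>0\ \text{ if it is not flat},\qquad \frac{G(x^k)}{b(x^k)^{r/(r-1)}}\to\infty\ \text{ if it is flat}.$$

*Proof* For $y_0\in[y^-,y^+]$, concavity gives

$$R(x,v):=\gamma(x,y_0)+vD_2\gamma(x,y_0)-\gamma(x,y_0+v)\ge0.$$

If also $y_0+v\in[y^-,y^+]$, then $R(0,v)=0$ and hence $D_1R(0,v)=0$. This proves (i).

*Comparison with a conjugate function:* By symmetry we treat the right branch, with $y_0=y^+$. Put

$$A(u):=\max_v\,[uv-a(v)].$$

We use the standard gradient estimate for nonnegative functions (cf. Glaeser 1963). Fix $\eta\in(0,1)$. Since $D_1^2R(x,v)=O(v)$, Taylor expansion of $R(\pm x/\eta,v)\ge0$ gives, for small $x$,

$$|D_1R(0,v)x|\le\eta R(0,v)+C_1v\|x\|^2/\eta.$$

Furthermore, $R(0,v)=a(v)-va'(0)\le a(v)$ and $D_2\gamma(x,y_0)=-a'(0)+b(x)+O(\|x\|^2)$. It follows that

$$\big|\gamma(x,y_0+v)-\gamma(x,y_0)-[vb(x)-a(v)]\big|\le\eta a(v)+C_2v\|x\|^2/\eta.$$

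As $x\to0$, the maximizers $v$ in the definition of $G(x)$ tend to zero, and so do those of $vb(x)-(1+\eta)a(v)$. For all sufficiently small $x$ we therefore obtain

$$A\Big(\frac{b(x)}{1+\eta}\Big)-\eta\|x\|^2\ \le\ G(x)\ \le\ A\Big(\frac{b(x)}{1-\eta}\Big)+\eta\|x\|^2.\tag{3}$$

The function $A$ is convex and nondecreasing, vanishes for $u\le0$, and is $o(u)$ as $u\downarrow0$. For order one it vanishes near $0$. For order $\nu\ge2$, the quotient $A(u)/u^e$ has a positive limit. For a flat branch, testing with $v=Tu^{1/(r-1)}$ for arbitrarily large $T$ shows that $A(u)/u^{r/(r-1)}\to\infty$.

*Proof of (ii):* Let $\eta$ be so small that $\theta':=\theta(1+\eta)^2/(1-\eta)<1$. For small $u$ we have $A(\theta'u)\le(1+\eta)\theta'^{\,e}A(u)$. This follows from convexity if $e=1$, and from the asymptotics of $A$ otherwise. For large $k$, both sides of (3) now give

$$G(\tilde x^k)\le(1+\eta)\theta'^{\,e}\big(G(x^k)+\eta\|x^k\|^2\big)+\eta\|\tilde x^k\|^2.$$

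Since $\eta$ is arbitrarily small, (ii) follows.

*Proof of (iii):* For small fixed $\eta$ and large $k$, we have $\eta\|x^k\|^2\le G(x^k)/2$. Then (3) yields $\frac12A(b(x^k)/2)\le G(x^k)\le2A(2b(x^k))$. All claims follow from the properties of $A$. □

The next lemma limits products of weights. It is of a known type, used by Nielsen (2003) for odd perfect numbers. We include a proof following the argument of Soundararajan (2005) for unit fractions. The Fermat numbers $q_i:=2^{2^{i-1}}+1$ satisfy

$$\prod_{i=1}^Lq_i=2^{2^L}-1,\qquad\prod_{i=1}^L\frac{q_i}{q_i-1}=2\big(1-2^{-2^L}\big).\tag{4}$$

**Lemma 4** *Let $L\ge0$, and let $\nu_1,\dots,\nu_L\ge2$ be integers with $\Pi:=\prod_i\nu_i/(\nu_i-1)<2$. Then $\Pi\le2(1-2^{-2^L})$.*

*Proof* We use induction on $L$. The case $L=0$ is clear. Sort the $\nu_i$ increasingly and suppose that the claim fails. By integrality and (4),

$$\frac1{2\prod_i\nu_i}\le\frac1\Pi-\frac12<\prod_i\Big(1-\frac1{q_i}\Big)-\frac12=\frac1{2\prod_iq_i}.$$

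Hence there is a largest $l\le L$ with $\prod_{i=l}^L\nu_i\ge\prod_{i=l}^Lq_i$. By its maximality, $\sum_{i=l}^j\log(q_i/\nu_i)\le0$ for $l\le j\le L$. Concavity of $u\mapsto\log(1-\exp(-u))$ and summation by parts give

$$\sum_{i=l}^L\log\frac{1-1/q_i}{1-1/\nu_i}\le\sum_{i=l}^L\frac{\log(q_i/\nu_i)}{\nu_i-1}\le0,$$

because the numbers $1/(\nu_i-1)$ are positive and nonincreasing. Thus the factors of $\Pi$ with $i\ge l$ have product at most $\prod_{i=l}^Lq_i/(q_i-1)$. The induction hypothesis gives the corresponding bound for $i<l$. By (4), this is a contradiction. □

The main step shows that a point can be moved towards the origin while $\Psi$ decreases quadratically. To achieve this, we contract components of different magnitudes at different rates.

**Lemma 5** *Let $d\ge2$. Suppose that at most $d$ constraints are degenerate and that each of them has a scalar concave representation of class $C^{r_d}$. Let $0\ne x^k\to0$ with $\Psi(x^k)=O(\|x^k\|^2)$, and let $\tau\in(0,1)$ and $\eta>0$. Then, along a subsequence, there are points $\tilde x^k=\tau x^k+o(\|x^k\|)$ with*

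$$\Psi(\tilde x^k)\le\tau^2\Psi(x^k)+\eta\|x^k\|^2.$$

*Proof* Put $r=r_d$. We pass to subsequences freely and suppress the index $k$.

*Separation of scales:* There are fixed orthonormal vectors $h_j$ and positive sequences $\sigma_j$ with

$$x=\sum_j\sigma_jh_j,\qquad\sigma_{j+1}=o(\sigma_j).$$

This is the decomposition of Goze (1988). To obtain it, take $h_1=\lim x/\|x\|$ and $\sigma_1=h_1^\top x$, and repeat with the orthogonal remainder until it vanishes.

Put $\delta:=\sigma_1$, so that $\delta/\|x\|\to1$. We may assume that there is $N\ge1$ with $\sigma_j/\delta^2\to\infty$ for $j\le N$ and $\sigma_j=O(\delta^2)$ for $j>N$. Set $\rho_j:=\sigma_j$ for $j\le N$ and $\rho_{N+1}:=\delta^2$.

The *level* of a linear form $\ell$ is the first $j\le N$ with $\ell(h_j)\ne0$, or $N+1$ if there is none. A form of level $j$ satisfies $\ell(x)=O(\rho_j)$. For $j\le N$, the quotient $\ell(x)/\rho_j$ has a nonzero limit.

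*The pieces of $\Psi$:* Near $0$, the function $\Psi$ is the maximum of the following functions.

- *Smooth pieces.* These are finitely many $C^2$ functions vanishing at $0$, which come from $f$ and the nondegenerate constraints, and the functions $f+K\gamma_i(\cdot,y)$ with $i$ degenerate and $y\in[y_i^-,y_i^+]$.
- *Branch pieces* $H+KG$, where $H=f+K\gamma_i(\cdot,y_i^\pm)$.

Each smooth piece has an expansion $H(x)=\ell(x)+Q(x)+o(\|x\|^2)$, with $\ell$ linear and $Q$ quadratic, uniformly over all pieces. The bound on $\Psi(x)$ gives $\ell(x)\le O(\delta^2)$. So $\ell(x)<0$ eventually if the level of $\ell$ is at most $N$. For a branch piece we have more strongly

$$\ell(x)+KG(x)\le O(\delta^2).\tag{5}$$

If $\ell$ has level $j'$, we may thus assume that $G(x)/\rho_{j'}$ has a finite limit. We call the branch *tight* if this limit is positive.

*A graph on the levels:* For each tight branch, draw an arc from the level $j$ of $b$ to the level $j'$ of $\ell$, and give it the weight $e$ of the branch. Lemma 3(iii) shows that $j<j'$ and that

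$$\liminf\frac{\rho_{j'}}{\rho_j^{\,e}}>0\ \text{ for a non-flat arc},\qquad\frac{\rho_{j'}}{\rho_j^{\,r/(r-1)}}\to\infty\ \text{ for a flat arc}.\tag{6}$$

A tight branch has $b(x)>0$. By Lemma 3(i), each degenerate constraint therefore contributes at most one arc.

We claim that the product $\Pi$ of the weights on any path from $1$ to $N+1$ is at least $2$. Let the path contain $n$ flat arcs, and compose the estimates (6) from $\rho_1=\delta$ to $\rho_{N+1}=\delta^2$. For $n=0$ this gives $\Pi\ge2$. For $n\ge1$ it gives the strict inequality $\Pi\,(r/(r-1))^n>2$, and hence

$$\Pi>2\Big(1-\frac1r\Big)^n\ge2\Big(1-\frac nr\Big)\ge2\big(1-2^{-2^{d-n}}\big).$$

The last step uses $n\le2^{n-1}$ and $n-1\le2^{d-1}-2^{d-n}$. Since $\Pi$ is a product of at most $d-n$ factors $\nu/(\nu-1)$, Lemma 4 forces $\Pi\ge2$.

*Construction of $\tilde x$:* Let $P_j$ be the minimum of $2$ and of the weight products of all paths from $1$ to $j$. Then $P_1=1$, $P_{N+1}=2$, and $P_{j'}\le eP_j$ for each arc. For small $\varepsilon>0$ set

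$$E_j:=P_j(1-\varepsilon)^{j-1}\ \ (j\le N),\qquad E_j:=2\ \ (j>N),\qquad\tilde x:=\sum_j\tau^{E_j}\sigma_jh_j.$$

Then $\tilde x=\tau x+o(\delta)$, and $0<E_j<2$ for $j\le N$. Each linear form of level $j$ satisfies

$$\ell(\tilde x)=(\tau^{E_j}+o(1))\,\ell(x),\tag{7}$$

without an error term if $j=N+1$. For an arc from $j$ to $j'$ we have

$$eE_j>E_{j'}\ \text{ if }j'\le N,\qquad eE_j\ge2(1-\varepsilon)^m\ \text{ if }j'=N+1.\tag{8}$$

*Estimate of the smooth pieces:* By (7) and the sign of $\ell(x)$, each smooth piece satisfies $\ell(\tilde x)\le\tau^2\ell(x)$ eventually. This is uniform, because by Lemma 3(i) all these forms are convex combinations of finitely many of them. Also $Q(\tilde x)=\tau^2Q(x)+o(\delta^2)$. Thus, uniformly,

$$H(\tilde x)\le\tau^2H(x)+o(\delta^2).\tag{9}$$

*Estimate of the branch pieces:* Let $j$ and $j'$ be the levels of $b$ and $\ell$. By (7) and Lemma 3(ii),

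$$G(\tilde x)\le(\tau^{eE_j}+o(1))\,G(x)+o(\delta^2).$$

In particular, $G(\tilde x)=o(\rho_{j'})$ if the branch is not tight.

Suppose that $j'\le N$. Then $H(\tilde x)=-(\tau^{E_{j'}}+o(1))|\ell(x)|$. If the branch is tight, (5) gives $KG(\tilde x)\le(\tau^{eE_j}+o(1))|\ell(x)|$, and $\tau^{eE_j}<\tau^{E_{j'}}$ by (8). Whether tight or not, the piece is eventually negative at $\tilde x$. This suffices because $\Psi(x)\ge0$.

Suppose that $j'=N+1$. Then $G(x)=O(\delta^2)$. Using (8) in the tight case, we get in both cases

$$G(\tilde x)\le\tau^{2(1-\varepsilon)^m}G(x)+o(\delta^2).$$

Together with (9), this bounds the piece at $\tilde x$ by $\tau^2\Psi(x)+(C_3\varepsilon+o(1))\delta^2$, with $C_3$ independent of $\varepsilon$. A sufficiently small $\varepsilon$ completes the proof. □

We can now remove the radius condition.

**Theorem 1** *Let Assumptions 1 and 2 hold and $d\ge2$. Suppose that at most $d$ constraints are degenerate at $x^*$ and that each of them has a scalar concave representation of class $C^{r_d}$. Then there are $c_1>0$ and a neighborhood of $x^*$ in which every KKT point $x$ of every discretized problem satisfies*

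$$|f(x)-f(x^*)|\le c_1\alpha(x),\qquad\|x-x^*\|\le c_1\alpha(x)^{1/2}.$$

*In particular, (1) holds for large $k$ in every run of the method that converges to $x^*$.*

*Proof* If the distance estimate fails, there are KKT points $0\ne x^k\to0$ with $\alpha(x^k)=o(\|x^k\|^2)$. Lemma 2(ii) with $x'=0$ gives $f(x^k)\le C\|x^k\|^2$. So Lemma 5 applies, and Lemma 2(ii) with $x'=\tilde x^k$ yields

$$\Psi(x^k)-K\alpha(x^k)-C\|\tilde x^k-x^k\|^2\le\tau^2\Psi(x^k)+\eta\|x^k\|^2.$$

Divide by $\|x^k\|^2$, use Lemma 2(i), and pass to the limit. We obtain

$$c(1-\tau^2)\le C(1-\tau)^2+\eta\qquad\text{for all }\tau\in(0,1),\ \eta>0.$$

Hence $c(1+\tau)\le C(1-\tau)$, which is false for $\tau$ near one. This proves the distance estimate. The estimate for $f$ follows from it, since Lemma 2 gives $-K\alpha(x)\le f(x)\le C\|x\|^2$. □

**Remark 1** (i) Under the radius condition one also gets $f(x^k)\le f(x^*)$. Theorem 1 does not assert this sign.

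(ii) For minimizers of order one no threshold arises. The proof of Lemma 2 then gives $c\|x\|\le\Psi(x)\le C\|x\|^2+K\alpha(x)$ at KKT points, so $\|x\|=O(\alpha(x))$.

## 4 Counterexample below the threshold

Fix $d\ge2$ and $r=r_d$. We first build a chain of constraints whose exponents multiply to two, and then construct a run of the method. Define

$$a_1(y):=y^r(2+\sin\log y),\qquad a_i(y):=\frac{y^{q_{i-1}}}{q_{i-1}}\quad(2\le i\le d),$$

with $a_1(y):=0$ for $y\le0$. The function $a_1$ is $C^{r-1,1}$. It is strictly convex on $[0,\infty)$, because for $r\ge4$ and $y>0$

$$a_1''(y)=y^{r-2}\big[2r(r-1)+(r^2-r-1)\sin\log y+(2r-1)\cos\log y\big]>0.$$

The variables are $x=(s,x_1,\dots,x_d,w)\in X:=[-1,1]^{d+2}$, and we write $x_0:=s$. With constants $\kappa,\Gamma>0$ to be chosen, consider

$$\begin{aligned}\text{SIP}_d:\quad\min\ \ &x_d+w-\kappa s^2\\ \text{s.t.}\ \ &x_{i-1}y-a_i(y)-x_i\le0&&\text{for all }y\in[0,1],\ i=1,\dots,d,\\ &-\Gamma\big(y-\tfrac12-s\big)^2-w\le0&&\text{for all }y\in[0,1],\\ &-s\le0.\end{aligned}$$

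The transformation is the identity. All lower level problems are convex, and all data except $a_1$ are polynomial. The constraint containing $w$ is a rescaled version of the one in Schwientek et al. (2021, Sect. 3.1). Its purpose is to create local minimizers of the discretized problems.

Put

$$A_i(u):=\max_{y\in[0,1]}[uy-a_i(y)],\qquad B_i:=A_i\circ\dots\circ A_1,\qquad F(s):=B_d(s)-\kappa s^2.$$

Let $e_1:=r/(r-1)$, $e_i:=q_{i-1}/(q_{i-1}-1)$ for $i\ge2$, and $\pi_i:=e_1\cdots e_i$. By (4), $\pi_d=2$.

**Lemma 6** *There is $\kappa>0$ such that the following holds for every $\Gamma>0$.*

*(i) The point $x^*=0$ satisfies Assumption 2, and exactly $d$ constraints are degenerate.*

*(ii) There are $0<\mu_0<1<\mu_1$ and $\sigma>0$ such that, for arbitrarily small $\delta>0$,*

$$\min\{F(\mu_0\delta),F(\mu_1\delta)\}\ge F(\delta)+\sigma\delta^2.\tag{10}$$

*Proof* For $i\ge2$ and $0\le u\le1$ we have $A_i(u)=u^{e_i}/e_i$. For small $u>0$, the function $A_1$ agrees with $a_1^*(u):=\max_{y\ge0}[uy-a_1(y)]$, which is differentiable by strict convexity.

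With $\lambda=\exp(2\pi)$ we have $a_1(\lambda y)=\lambda^ra_1(y)$, and thus $a_1^*(\lambda^{r-1}u)=\lambda^ra_1^*(u)$. So $a_1^*(u)/u^{e_1}$ is a positive periodic function of $\log u$. It is not constant, since otherwise $a_1$ would be a multiple of $y^r$ by biconjugation. Consequently, for small $s>0$,

$$B_i(s)\le Cs^{\pi_i},\qquad B_d(s)=s^2\omega(\log s),\tag{11}$$

where $\omega$ is positive, differentiable, periodic and not constant. Denote its extreme values by $\omega_-<\omega_+$.

(ii) Choose $\delta$ with $\omega(\log\delta)=\omega_-$, and $\mu_0<1<\mu_1$ with $\omega(\log(\mu_j\delta))=\omega_+$ for $j=0,1$. By periodicity, the same $\mu_0,\mu_1$ serve for arbitrarily small $\delta$. Take $\kappa\in(0,\omega_-)$ so close to $\omega_-$ that

$$\sigma:=\mu_0^2(\omega_+-\kappa)-(\omega_--\kappa)>0.$$

Then (10) holds.

(i) Near $0$, feasibility means $s\ge0$, $w\ge0$ and $x_i\ge A_i(x_{i-1})\ge0$. This implies $x_d\ge\omega_-s^2$ and $x_d\ge c\,x_i^{2/\pi_i}\ge c\,x_i^2$ for $1\le i\le d$, with some $c>0$. Therefore

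$$f(x)\ge(1-\kappa/\omega_-)x_d+w\ge c_0\|x\|^2$$

for some $c_0>0$. The active gradients at $0$ are the negative unit vectors, so $\xi=(1,\dots,1)$ satisfies Assumption 2(ii).

The last two constraints have the optimal value functions $-w$ and $-s$. The first $d$ are degenerate, because $A_i(u)$ has exact order $u^{e_i}$ with $1<e_i<2$. This is impossible for a finite maximum of $C^2$ functions. □

We now fix this $\kappa$ and describe the discretized problems. For a finite set $\dot Z\supseteq\{0,\frac12\}$ put

$$\hat A_i(u):=\max_{z\in\dot Z}[uz-a_i(z)],\qquad\hat B_i:=\hat A_i\circ\dots\circ\hat A_1,\qquad S:=\dot Z-\tfrac12.$$

The functions $\hat A_i$ are convex, nondecreasing and piecewise affine, with $0\le\hat A_i\le A_i$. Among the feasible points of the discretized problem with a given small first coordinate $s\ge0$, the objective is minimized by

$$x(s):=\big(s,\hat B_1(s),\dots,\hat B_d(s),-\Gamma\operatorname{dist}(s,S)^2\big).$$

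Its value there is

$$\hat F(s):=\hat B_d(s)-\kappa s^2-\Gamma\operatorname{dist}(s,S)^2\le F(s).$$

Hence each small local minimizer $s>0$ of $\hat F$ gives an admissible iterate $x(s)$. We say that the method *visits* $s$ when it chooses this iterate.

After a visit, $s$ belongs to $S$, and $\hat A_i(x_{i-1})=A_i(x_{i-1})$ holds at the coordinates of the visited point. The first $d$ constraints add only indices below $\frac12$, so they create no further nonnegative elements of $S$. The functions $\hat B_i$ and $\hat F$ never decrease during a run.

**Lemma 7** *There is $\Gamma>0$ such that the following holds for all sufficiently small $\beta>0$ and all finite $\dot Z\supseteq\{0,\frac12\}$.*

*(i) If $s\in(0,\beta)$ is a local minimizer of $\hat F$, then $\alpha(x(s))>0$.*

*(ii) Suppose that $\beta$ is the smallest positive element of $S$. Then the method can visit $\beta/2$. It can continue with finitely many visits in $(0,\beta)$, after which*

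$$F-\hat F<\sigma\Big(\frac{\beta}{2\mu_1}\Big)^2\quad\text{on }[0,\beta].$$

*Proof* (i) If $x(s)$ were feasible for $\text{SIP}_d$, then $s\in S$ and $\hat B_d(s)=B_d(s)$. A convex piecewise affine minorant of a differentiable function is affine near a point of contact. So $\hat F$ would be strictly concave near $s$, a contradiction.

(ii) In this proof all constants are independent of $\Gamma$, $\beta$, $\dot Z$ and the integer $N$ below. By (11) and convexity, $B_i$ and $\hat B_i$ are Lipschitz on $[0,\beta]$ with a constant $O(\beta^{\pi_i-1})$. In particular, $\hat B_d(s)-\kappa s^2$ has a Lipschitz constant $L\beta$ there.

Let $N\ge d$ and $\Gamma:=2^NL$. We perform $N$ rounds of bisection. Before round $n$, the set $S$ divides $[0,\beta]$ into intervals of half-length $h=2^{-n}\beta$. Near the midpoint $\bar s$ of such an interval, the last term of $\hat F$ is $-\Gamma(h-|s-\bar s|)^2$. Since $2\Gamma h>L\beta$, the point $\bar s$ is a local minimizer of $\hat F$. In round $n$ we visit all these midpoints, one after another.

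Let $\Delta_i(n)$ be the maximum of $(B_i-\hat B_i)/\beta^{\pi_i}$ on $[0,\beta]$ after round $n$. We put $B_0(s):=s$, $\pi_0:=1$ and $\Delta_0:=0$. A visit to $\bar s$ in round $n$ has

$$0\le B_{i-1}(\bar s)-x_{i-1}\le\Delta_{i-1}(n-1)\,\beta^{\pi_{i-1}}.$$

On the relevant range, $A_i$ has a Lipschitz constant $O(\beta^{\pi_i-\pi_{i-1}})$. After this visit we therefore have

$$\hat B_i(\bar s)\ge A_i(x_{i-1})\ge B_i(\bar s)-C_4\Delta_{i-1}(n-1)\,\beta^{\pi_i}.$$

Every point of $[0,\beta]$ lies within $2^{-n}\beta$ of a midpoint visited in round $n$. Thus

$$\Delta_i(n)\le C_5\big(\Delta_{i-1}(n-1)+2^{-n}\big),$$

and induction gives $\Delta_d(N)\le C_62^{-N}$. After round $N$ we also have $\Gamma\operatorname{dist}(s,S)^2\le L2^{-N}\beta^2$ on $[0,\beta]$. Hence $F-\hat F\le(C_6+L)2^{-N}\beta^2$, and a sufficiently large $N$ proves the claim. □

**Theorem 2** *Let $d\ge2$, and choose $\kappa$ and $\Gamma$ as above. The problem $\text{SIP}_d$ has the index set $[0,1]$, convex lower level problems and $C^{r_d-1,1}$ data. It satisfies Assumptions 1 and 2 at $x^*=0$, with exactly $d$ degenerate constraints. For every function $\vartheta:(0,\infty)\to(0,\infty)$ with $\vartheta(0+)=0$, the method has an infinite run with $x^k\to x^*$ and*

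$$\limsup_{k\to\infty}\frac{\|x^k-x^*\|}{\vartheta(\alpha(x^k))}=\limsup_{k\to\infty}\frac{f(x^k)-f(x^*)}{\vartheta(\alpha(x^k))}=\infty.$$

*Proof* By Lemma 6, only the run remains to be constructed. Start with $\dot Z=\{0,\frac12,\frac12+\beta_0\}$ for a small $\beta_0>0$. The run consists of phases $l=1,2,\dots$. By Lemma 7(i), none of the following visits stops the method.

*Refinement:* Let $\beta$ be the smallest positive element of $S$ at the start of phase $l$. Choose $\delta<\beta/\mu_1$ satisfying (10). Visit $\beta/2,\beta/4,\dots$ as needed, until the smallest positive element of $S$ lies in $(\mu_1\delta,2\mu_1\delta]$. Then perform the visits of Lemma 7(ii). From now on,

$$F-\sigma\delta^2<\hat F\le F\quad\text{on }W:=[\mu_0\delta,\mu_1\delta].$$

By (10), every minimizer of $\hat F$ on $W$ is an interior point, and thus a local minimizer.

*Reduction of the violation:* Visit such minimizers repeatedly. The violations cannot all exceed a fixed $\varepsilon>0$. Indeed, each iterate would then violate by more than $\varepsilon$ a constraint that all later iterates satisfy. The constraints are uniformly Lipschitz, so the iterates would have mutual distances bounded away from zero. This is impossible in the compact set $X$.

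All these iterates satisfy $\|x\|\ge\mu_0\delta$. By Lemma 2(i) they also satisfy $f(x)\ge c\mu_0^2\delta^2-K\alpha(x)$. We can therefore end phase $l$ at an iterate with

$$\min\{\|x\|,f(x)\}\ge l\,\vartheta(\alpha(x)).$$

*Convergence:* All visits of a phase lie in $(0,\beta)$, and the next phase starts with at most half this value of $\beta$. So the visited values $s$ tend to zero. Since $0\le\hat B_i(s)\le Cs^{\pi_i}$ and $\operatorname{dist}(s,S)\le s$, the iterates converge to $0$. □

**Remark 2** (i) The same threshold decides whether the isolatedness theorem of Anitescu (2000) extends to this class. A KKT point of the transformed semi-infinite problem is a KKT point of a discretized problem and has $\alpha=0$. Under the hypotheses of Theorem 1, $x^*$ is therefore an isolated KKT point. In $\text{SIP}_d$, by contrast, (10) yields local minimizers $s\to0$ of $F$. The points $(s,B_1(s),\dots,B_d(s),0)$ are then local minimizers of $\text{SIP}_d$ that accumulate at $x^*$.

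(ii) Like the example of Schwientek et al. (2021), Theorem 2 uses the freedom to choose among the local minimizers of a discretized problem. It makes no statement about a particular solver. Every index added during the run is the unique solution of its lower level problem.

## 5 Conclusions and future research

We considered interval index sets with convex lower levels, near a minimizer with quadratic growth and the Mangasarian–Fromovitz condition. With at most $d\ge2$ degenerate constraints, $2^{2^{d-1}}$ continuous derivatives make the radius condition unnecessary and extend the error estimate to KKT points. If the derivatives of that order are merely bounded, no rate in terms of the violation can be guaranteed.

Two questions remain open.

1. Theorem 1 covers the higher-dimensional lower levels of Lemma 1(ii), but not general degeneracies of higher corank. For these, Theorem 2 still gives a lower bound on the required smoothness. We do not know the threshold, or whether $C^\infty$ data always suffice.
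2. A prescribed descent method, started at the previous iterate, may avoid the local minimizers used in Sect. 4. It would be useful to know whether such a rule lowers the threshold.
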